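# Unimodality of Incomplete Multinomial Likelihoods: A Classification of Designs that Allow Exact Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When partial classification and truncation occur together, an incomplete multinomial likelihood may have stationary points other than the maximum likelihood estimator (MLE). We determine exactly which designs exclude this for all data. We treat connected designs in which every category can be observed exactly and a reported set can be paired with any truncation set containing it. Categories may carry arbitrary nonnegative coefficients. Such a design decomposes into prime factors, and the only obstruction is a *crossing* in one factor: a minimal positive linear relation between reported sets and two or more truncation sets. Without crossings, every stationary point is an MLE. Under a Ford-type condition on the counts, the MLE is then unique, the stable weaver algorithm converges to it, and an exact convex reformulation maximizes the likelihood to any accuracy in polynomial time. With a crossing, some integer counts satisfying the same condition have a false local maximum that traps the algorithm.

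## 1. Introduction

Multinomial observations are often incomplete in two ways at once. An outcome is drawn from a subset $A$ of the categories $\Omega=\{1,\dots,K\}$, and only a set $C\subseteq A$ containing it is reported. The observation then has probability $\sum_{k\in C}p_k/\sum_{k\in A}p_k$. Tied rankings, team comparisons, and censored and truncated survival times all lead to likelihoods of this form.

Following Zhang & Yin (2019), we allow nonnegative vectors in place of set indicators. Write $x(p)=x^\top p$, let $[x]$ be the support of $x$, and let $x_S$ be its restriction to $S$, extended by zeros when needed. The log-likelihood is

$$\ell_n(p)=\sum_{c,d}n_{cd}\log\frac{c(p)}{d(p)}=\sum_{c\in\mathcal C}n_c\log c(p)-\sum_{d\in\mathcal A}n_d\log d(p),\tag{1}$$

where

- $p$ lies in the open probability simplex and $K\ge2$. Since (1) is invariant to scaling, we also use unnormalized vectors $p>0$.
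- $\mathcal C$ and $\mathcal A$ are finite lists of nonzero nonnegative vectors, the *report vectors* and the *truncation vectors*. Together they form the *design*. A vector may occur more than once.
- A pair $(c,d)$ is *admissible* if $[c]\subseteq[d]$.
- A *dataset* $n$ gives each admissible pair a real count $n_{cd}\ge0$. Its margins are $n_c$ and $n_d$.

The stable weaver algorithm of Zhang & Yin (2019) finds stationary points of (1). Their uniqueness theorem covers partial classification alone and truncation alone, and leaves the mixed case open. That case can go wrong with three categories. Suppose that item 2 beats each of items 1 and 3 by four games to one, and that nine untruncated draws are reported as $\{1,3\}$. The likelihood is

$$\frac{p_1\,p_2^8\,p_3\,(p_1+p_3)^9}{(p_1+p_2)^5(p_2+p_3)^5(p_1+p_2+p_3)^9}.\tag{2}$$

At $(1,1,1)$ its logarithm has zero gradient and second derivative $1/2$ along $(1,0,-1)$. The default starting point of the algorithm is therefore a saddle, and the iteration never leaves it.

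For connected designs containing the unit vectors, we give a finite linear-algebraic condition that is necessary and sufficient for all stationary points of all datasets to be MLEs. The condition also explains why uniqueness holds when it does. In every design satisfying it, the data split at each stationary point into parts with one truncation vector each, and that point maximizes all the parts simultaneously. One convex relaxation is consequently exact for all these designs.

Section 2 reviews earlier work. Section 3 states the classification and applies it, and Section 4 treats computation. All proofs are in the Supplementary Material that follows the references.

## 2. Related Work

Uniqueness is well understood when only one kind of incompleteness is present. Without truncation, (1) is concave on the simplex (Gentleman & Geyer, 1994). With exact reports it is concave in $\log p$. Existence and uniqueness then reduce to strong connectivity, as shown for paired comparisons by Ford (1957), for biased sampling by Vardi (1985), for more general rankings by Hunter (2004), and for double truncation by Xiao & Hudgens (2019). Sablica et al. (2026) unify existence and uniqueness results for a large class of categorical models with concave log-likelihoods.

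The mixed problem goes back to Turnbull (1976). Hudgens (2005) settled existence for left-truncated, interval-censored data, where the log-likelihood is concave in the cumulative hazard. Huang et al. (2006) studied team comparisons, and Dong & Yin (2018) and Zhang & Yin (2019) studied the general model. For general mixed data, the guarantees for their iterations concern stationary points.

In algebraic statistics, Varchenko (1995) located the critical points of a product of powers of linear forms with positive exponents. Kayser et al. (2024) study the exponents at which critical points degenerate. Alexandr & Heaton (2021) showed that critical points are MLEs in linear models, toric models, and models of maximum likelihood degree one. In general, the set of data with a given MLE can have a transcendental boundary (Alexandr, 2026). We know of no earlier necessary and sufficient condition for (1).

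We borrow three ideas. The view of a likelihood as a superposition of multinomial slices comes from Dong & Yin (2018). The inequality behind Theorem 1 is the Jensen argument used in the comparison of experiments (Blackwell, 1953). Our splits are likelihood factorizations in the spirit of Rubin (1974), related to the decompositions of Cunningham & Edmonds (1980). The main new step is the converse, which shows that these mechanisms account for every unimodal design in our class.

## 3. Unimodal Designs

### 3.1. Stationary Points as Balances

A nonempty family of truncation vectors is *connected* if the intersection graph of their supports is connected. Every design below satisfies the following assumption.

**Assumption 1** *The list $\mathcal C$ contains the unit vectors $e_1,\dots,e_K$, every report vector belongs to an admissible pair, and $\mathcal A$ is connected.*

A dataset is *regular* if, for every nonempty proper $B\subset\Omega$, some pair with positive count has $[c]\subseteq B$ and $[d]\not\subseteq B$. Equivalently,

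$$\sum_{[c]\subseteq B}n_c>\sum_{[d]\subseteq B}n_d.\tag{3}$$

This extends Ford's condition and is implied by Assumption 2 of Zhang & Yin (2019). It guarantees that an MLE exists. Up to scaling, the vectors observed in any regular dataset satisfy Assumption 1.

The *multipliers* of a dataset at $p$ are $\lambda_c=n_c/c(p)$ and $\mu_d=n_d/d(p)$. The point $p$ is stationary exactly when

$$\sum_{c}\lambda_c\,c=\sum_d\mu_d\,d.\tag{4}$$

We call any nonnegative solution $(\lambda,\mu)$ of (4) a *balance*.

- A *slice* is a balance with at most one nonzero $\mu_d$. A sum of slices is *sliceable*.
- A *circuit* is a nonzero balance of minimal support.
- A *crossing* is a circuit with at least two nonzero $\mu_d$.

These notions depend only on the design. The design of (2) has the crossing $2e_2+(e_1+e_3)=(e_1+e_2)+(e_2+e_3)$.

For a positive vector $x\in\mathbb R^{\mathcal C}$ and for $y\in\mathbb R^{\mathcal C}$, define

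$$P_d=\Big\{\lambda\ge0:\sum_c\lambda_cc=d\Big\},\qquad h_d(x)=\max_{\lambda\in P_d}\sum_c\lambda_cx_c,$$

$$\Psi_n(y)=\sum_cn_cy_c-\sum_dn_d\log h_d(e^y).\tag{5}$$

Each $P_d$ is a nonempty polytope. The function $\Psi_n$ is concave, since $\log h_d(e^y)$ is a maximum of log-sum-exp functions. If $y_c=\log c(p)$, then $h_d(e^y)=d(p)$ and $\Psi_n(y)=\ell_n(p)$. Thus maximizing $\Psi_n$ is a convex relaxation of maximum likelihood.

**Theorem 1** *If the multipliers of $n$ at $p$ form a sliceable balance, then $\ell_n(p)=\max\Psi_n$, and $p$ is an MLE. If $n$ is also regular, $p$ is the only MLE.*

Sliceability is a linear feasibility problem, so Theorem 1 gives a certificate of global optimality that can be tried on any dataset.

### 3.2. The Classification

Some crossings are harmless because the likelihood factorizes. Two operations remove them.

To *reduce* a design, delete the truncation vectors with one-point support. Then delete each report vector that is proportional to all its admissible partners. This removes only constant terms from (1).

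A *split* is a set $T$ with $2\le|T|<K$ such that the restrictions $x_T$, over all $x$ in either list with $[x]\not\subseteq T$, are multiples of one vector $w\ge0$. By connectivity, some such truncation vector has $x_T\neq0$. A split defines two smaller designs, both satisfying Assumption 1.

- The *inner factor* has categories $T$. It keeps the vectors supported in $T$ and adds $w$ as a truncation vector.
- The *outer factor* has categories $\{*\}\cup T^c$. It replaces each remaining vector $\theta w+x_{T^c}$ by $(\theta,x_{T^c})$ and adds $e_*$ as a report vector.

A design is *prime* if it is reduced and has no split. Reducing and splitting repeatedly, with any choice of splits, gives a list of *prime factors*.

**Theorem 2** *Under Assumption 1, the following statements are equivalent.*

*(a) Every regular dataset with real counts has exactly one MLE.*

*(b) No regular dataset with integer counts has a strict local maximum on the simplex that is not global.*

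*(c) Every stationary point of every dataset is an MLE.*

*(d) At every stationary point of every dataset, the multipliers are sliceable.*

*(e) No prime factor has a crossing.*

We call these designs *unimodal*. Every balance is a sum of circuits, so a design without crossings satisfies (d) whether or not it is prime.

**Remark 1** The difficult part is the necessity of (e). If a crossing is the multiplier vector of some dataset, it immediately gives a direction of positive curvature. But a crossing need not arise from any dataset, because each report must be paired with a truncation vector whose support contains it. For example, take the truncation vectors $(1,1,1)$ and $(0,1,1)$ and the single non-unit report $(1,3,2)$. In the crossing $(1,3,2)+e_3=(1,1,1)+2\,(0,1,1)$, the count $2(p_2+p_3)$ of $(0,1,1)$ exceeds the count $p_3$ of its only partner. Theorem 2 shows that such a crossing in a prime design still forces a false maximum for other data.

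The stable weaver algorithm replaces $p_k$ by $p_k\sum_c\lambda_cc_k/\sum_d\mu_dd_k$ and renormalizes.

**Corollary 1** *In a unimodal design, the stable weaver algorithm converges to the MLE for every regular dataset and every positive starting point. In any other design, there is a regular integer dataset for which it converges to a non-global local maximum from a nonempty open set of starting points.*

### 3.3. Applications

#### 3.3.1. One Kind of Incompleteness

With one truncation vector, every balance is a slice. With only unit reports, every balance is a nonnegative combination of the slices $\sum_kd_ke_k=d$. These are the two cases in Theorem 3 of Zhang & Yin (2019).

#### 3.3.2. Ties and Hierarchical Labels

Suppose all vectors are indicators of sets. An *anchor* of a reported set $C$ is an element $k\in C$ such that every truncation set containing $k$ contains $C$.

**Corollary 2** *(i) In a prime unimodal design of sets, every reported set has an anchor. (ii) If any two reported sets are nested or disjoint, and each has an anchor, then the design is unimodal.*

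Consider the tied-ranking likelihood of Zhang & Yin (2019). By (i), a prime design is not unimodal once it contains a tie $\{i,j\}$ in which each of $i$ and $j$ also competes without the other. As an example of (ii), pool a right-censored cohort with an exactly observed, doubly truncated sample whose windows omit the last category. That category anchors every censoring set, so the design is unimodal.

#### 3.3.3. Interval Censoring and Truncation

In Turnbull's model with interval truncation, all sets have the form $\{a+1,\dots,b\}$. On the nodes $0,\dots,K$, draw a forward arc $a\to b$ for each reported interval and a backward arc $b\to a$ for each truncation interval. Coordinate $k$ of (4) says that no net flow leaves $\{0,\dots,k-1\}$. Balances are therefore circulations, and circuits are simple directed cycles.

It follows that *a prime interval design is unimodal if and only if no simple directed cycle uses two or more backward arcs*. Under left truncation all backward arcs leave node $K$, so this condition holds automatically.

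## 4. Computational Results

### 4.1. Global Maximization

Let $N$ be the total count, and let all nonzero entries of the design lie in $[1/\kappa,\kappa]$. Put $M=\lceil K\log(NK\kappa^2)\rceil$.

**Algorithm 1** Convex maximum likelihood

**Input:** a rational design, a regular integer dataset $n$, and a tolerance $\epsilon$.

1. Find a rational $x>0$ with $\Psi_n(\log x)\ge\max_{\|y\|_\infty\le M}\Psi_n(y)-\epsilon$.
2. Solve the linear system $r\ge0$, $\sum_kr_k=1$, and $h_d(x)\,c(r)\ge x_c\,d(r)$ for all admissible $(c,d)$.
3. Return $r$ if the system is feasible. Otherwise report that the design is not unimodal.

**Theorem 3** *Algorithm 1 can be run in time polynomial in the binary input length and $\log(1/\epsilon)$. Any returned $r$ is positive and satisfies $\ell_n(r)\ge\max\ell_n-\epsilon$. If the design is unimodal, the algorithm always returns a point.*

### 4.2. Recognizing Unimodal Designs

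**Theorem 4** *For designs with rational entries written in binary, prime factors can be computed in polynomial time, and deciding unimodality is coNP-complete.*

Unless P = NP, condition (e) therefore cannot be replaced by a polynomial-time test for general coefficients. Algorithm 1 does not need such a test.

## 5. Conclusion

Under Assumption 1, an incomplete multinomial design either has an exact convex relaxation for all regular data, or has regular integer data with a false local maximum. Crossings in the prime factors decide which case holds. The classification ranges over all datasets, so it does not say how often false maxima occur under sampling from the model. It also leaves open designs that forbid exact reports or some admissible pairs, and maxima on the boundary of the simplex.

# Supplementary Material

## A. Preliminaries and Proof of Theorem 1

We use four elementary facts.

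**(F1)** The gradient of (1) is $\sum_c\lambda_cc-\sum_d\mu_dd$, and its Hessian $H$ satisfies

$$v^\top Hv=\sum_d\mu_d\frac{d(v)^2}{d(p)}-\sum_c\lambda_c\frac{c(v)^2}{c(p)}.$$

Scale invariance gives $p^\top\nabla\ell_n(p)=0$ and $Hp=-\nabla\ell_n(p)$.

**(F2)** Fix $d$ and $p$. If $\lambda\ge0$ is supported on admissible partners of $d$ and $\sum_c\lambda_cc(p)=\mu\,d(p)$, then the counts $n_{cd}=\lambda_cc(p)$ have multipliers $\lambda$ and $\mu_d=\mu$ at $p$.

**(F3)** The vectors of a circuit satisfy only one linear relation up to scaling, since a second relation could be used to shrink the support. Circuits span the extreme rays of the cone of balances. Hence all balances are sliceable if and only if there is no crossing.

**(F4)** Each admissible ratio $c(p)/d(p)$ is bounded above. If $p$ approaches the boundary of the simplex, then along a subsequence $\max_Bp_k/\min_{B^c}p_k\to0$ for some nonempty proper $B$. Every ratio with $[c]\subseteq B$ and $[d]\not\subseteq B$ then tends to zero. So $\ell_n$ has compact superlevel sets when $n$ is regular. By Assumption 1, a dataset that is positive on all admissible pairs is regular.

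*Proof of Theorem 1.* Write $\lambda=\sum_d\mu_d\lambda^d$ with $\lambda^d\in P_d$. For each $d$, the numbers $\pi^d_c=\lambda^d_cc(p)/d(p)$ sum to one. Also $\sum_dn_d\pi^d_c=n_c$. Jensen's inequality gives

$$\log\frac{h_d(e^y)}{d(p)}\ge\log\sum_c\pi^d_c\frac{e^{y_c}}{c(p)}\ge\sum_c\pi^d_c\big(y_c-\log c(p)\big).$$

Multiplying by $n_d$ and summing yields $\Psi_n(y)\le\ell_n(p)$. Every value of $\ell_n$ is a value of $\Psi_n$, so the first claim follows.

Let $q$ be any MLE and take $y_c=\log c(q)$. Equality in Jensen's inequality gives $c(q)/c(p)=d(q)/d(p)$ whenever $n_d\pi_c^d>0$. Let $B$ be the set where $q_k/p_k$ is largest. A ratio $x(q)/x(p)$ attains this largest value exactly when $[x]\subseteq B$. The counts $n_d\pi^d_c$ have the margins of $n$, and they join $c$ to $d$ only if both or neither are supported in $B$. The two sides of (3) are therefore equal. Regularity forces $B=\Omega$, so $q\propto p$. ∎

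## B. Passing to Factors

Call a design *tame* if the Hessian is negative semidefinite at every stationary point of every dataset.

**Lemma 1** *(i) If the reduction of a design, or both factors of a split, satisfy (d), so does the design. (ii) The reduction and the factors of a tame design are tame.*

*Proof.* A pair deleted by reduction has $c\propto d$. It contributes a constant to (1) and a slice to the multipliers, which proves both claims for reduction.

For a split, call a pair *mixed* if $[c]\subseteq T$ and $[d]\not\subseteq T$. Then $[c]\subseteq[w]\subseteq[d]$. Writing $c(p)/d(p)=(c(p)/w(p))(w(p)/d(p))$ for mixed pairs gives

$$\ell_n(p)=\ell_{\rm in}(p_T)+\ell_{\rm out}(w(p),p_{T^c}),$$

with one dataset for each factor. The arguments $p_T/w(p)$ and $(w(p),p_{T^c})$ are independent coordinates. So $p$ is stationary exactly when both parts are, and the Hessian in these coordinates is a direct sum.

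(i) Let $m$ be the total count of mixed pairs. The inner multiplier of $w$ and the outer multiplier of $e_*$ both equal $m/w(p)$. The inner slice belonging to $w$ expresses $(m/w(p))\,w$ as a nonnegative combination of reports. Lift the outer slices by $(\theta,x)\mapsto\theta w+x$, and replace each term arising from $e_*$ by the corresponding fraction of that combination. Together with the other inner slices, these sum to the original balance.

(ii) It suffices to realize each stationary dataset of a factor as one part of a stationary dataset of the design. For an outer dataset, choose $p$ mapping to its stationary point. Share each count of $e_*$ among the $e_k$, $k\in[w]$, in proportion to $w_kp_k$. The resulting inner part is stationary.

For an inner dataset, extend its stationary point to some $p>0$. Choose a truncation vector $d$ whose support meets both $T$ and $T^c$. Replace the pairs $(c,w)$, of total count $m$, by $(c,d)$. Add the pairs $(e_k,d)$ with counts $m\,d_kp_k/d_T(p)$ for $k\in[d]\setminus T$. The resulting outer part is stationary. ∎

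## C. Tame Prime Designs Have No Crossing

A *cluster* is the union of the supports of a connected family. A design is *unbridged* if, whenever a connected family covers the support of a report vector, one member of the family already covers it. Lemmas 2 and 3 give two tests for tameness. We use them to show that a tame prime design is unbridged, that every balance arising from data is then sliceable, and finally that every balance is.

**Lemma 2** *Let $S$ be a cluster and $p>0$. Every $z$ supported in $S$ with $z(p)=0$ is the gradient at $p$ of a dataset whose vectors are all supported in $S$. Consequently, if the design is tame and the gradient of a dataset at $p$ is supported in $S$, then $v^\top Hv\le0$ whenever $v_S$ is a multiple of $p_S$.*

*Proof.* By connectivity, $z$ is a combination of vectors $e_i/p_i-e_j/p_j$ with $i,j$ in the support of one member $d$ of the family. We may thus assume $[z]\subseteq[d]$. Apply (F2) with $\mu$ large and $\lambda_{e_k}=z_k+\mu d_k$.

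For the second claim, cancel the gradient by adding such a dataset. The added log-likelihood is constant along $p+tv$, so tameness gives the inequality. ∎

**Lemma 3** *Let the design be tame, $S$ a cluster, and $[d]\not\subseteq S$. Let $z=\sum_c\lambda_cc-\mu d$, with nonnegative coefficients and a sum over reports with $[c]\subseteq[d]$ and $[c]\not\subseteq S$. If $z$ is supported in $S$, it cannot have entries of both signs.*

*Proof.* Otherwise there is a positive vector $q$ on $S$ with $z(q)=0$. Let $p^t$ equal $tq$ on $S$ and $1$ elsewhere. By (F2), some dataset has multipliers $(\lambda,\mu)$ and gradient $z$ at $p^t$. Its Hessian there stays bounded as $t\to0$, because none of its vectors is supported in $S$.

Lemma 2 gives a log-likelihood $\ell'$, depending only on the coordinates in $S$, with $\nabla\ell'(q)=-z$. Its Hessian $H'$ at $q$ satisfies $H'q=z\ne0$ and $q^\top H'q=0$, so $H'$ is not negative semidefinite. At $p^t$, the function $t\ell'$ has gradient $-z$ and Hessian $H'/t$. For small $t$, the sum of the two datasets contradicts tameness. ∎

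**Lemma 4** *A tame prime design is unbridged.*

*Proof.* Suppose the property fails for $c$. Then $|[c]|\ge2$. Among the truncation vectors whose supports do not contain $[c]$, some connected component $\mathcal T$ covers $[c]$. Let $T$ be its cluster. We claim that for every $d$ with $[d]\supseteq[c]$:

(A) $d_T$ is a multiple of $c$;

(B) $c'_T$ is a multiple of $c$ for every report $c'$ with $[c']\subseteq[d]$ and $[c']\not\subseteq T$.

Every other truncation vector is supported in $T$ or vanishes on $T$. Since each report has an admissible partner, the claim shows that $x_T$ is a multiple of $c$ for every $x$ not supported in $T$. The design is reduced, so $c$ has a partner not proportional to it, and (A) gives $T\ne\Omega$. Thus $T$ would be a split, contrary to primeness. It remains to prove the claim.

*Setup.* If (A) fails for $d$, put $g=c$ and omit all terms involving $c'$ below. If (A) holds and (B) fails, scale $c$ so that $c=d_T$. Put $g=c+\gamma c'$, where $\gamma>0$ and $\gamma c'\le d/2$.

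Let $\rho$ be the maximum of $g_k/d_k$ over $[d]$, and let $U$ be the set where it is attained. In the second case this ratio is at most $1/2$ off $T$, and equals the nonconstant function $1+\gamma c'_k/c_k$ on $[d]\cap T=[c]$. In both cases:

- $U\subseteq[c]$, and $W=([d]\cap T)\setminus U$ is nonempty;
- on $U$, the vectors $c$, $c'$ and $d$ are positive and mutually proportional.

Choose a minimal connected family $\mathcal F\subseteq\mathcal T$ whose cluster $X$ contains $U$ and meets $W$.

*Case 1: $[c]\not\subseteq X$.* For $\alpha$ slightly above $1/\rho$, the vector $\alpha g-d$ is positive on $U$ and negative on $[d]\setminus U$. Add unit reports to cancel its entries outside $X$. The result is supported in $X$ and has both signs, contradicting Lemma 3.

*Case 2: $[c]\subseteq X$.* No member of $\mathcal F$ covers $[c]$, so $|\mathcal F|\ge2$. A connected graph with at least two vertices has two non-cut vertices. We can therefore remove a member $f$ so that the rest of $\mathcal F$ is connected and its cluster $S$ still meets $W$. Put $B=X\setminus S\subseteq[f]$. By minimality, $B$ meets $U$. Choose $i\in[c]\setminus[f]$, which lies in $S$, and choose $j_0\in[f]\cap S$.

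For large $R$ and small $\eta>0$, set $p_i=R$, $p=1$ on $S\setminus\{i\}$, and $p=\eta$ on $B$. Outside $X$, set $p=R$ if $i\in W$, and $p=\eta$ if $i\in U$. Define

$$\alpha=\frac{d_X(p)}{g_X(p)},\qquad z=(\alpha g-d)_X,\qquad\beta=\max_{j\in B}\frac{z_j}{f_j},$$

and let $k\in B$ attain the maximum. Since $S$ meets $W$, we have $\alpha>1/\rho$, and hence $\beta>0$. Both inequalities remain strict at $\eta=0$.

We use (F2) to build two datasets.

- The first has $\mu_d=1$. It gives multiplier $\alpha$ to $c$, $\alpha\gamma$ to $c'$, and $d_j-\alpha g_j$ to $e_j$ for $j\notin X$. These are nonnegative: either $g$ vanishes off $X$, or $\alpha\le1$ and $g\le d/2$ there. Its gradient is $z$.
- The second has $\mu_f=\beta$. It gives multiplier $\beta f_j-z_j$ to $e_j$ for $j\in B$, and count $\beta f_S(p)+z_B(p)$ to $e_{j_0}$. This count is positive for small $\eta$. Its gradient is $-z$ on $B$ and zero off $X$.

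Their sum has gradient supported in $S$, and its multiplier of $e_k$ is zero. Lemma 2 with $v=e_k$ gives

$$\frac{\beta f_k^2}{f(p)}\le\frac{\alpha c_k^2}{c(p)}+\frac{\alpha\gamma\,(c'_k)^2}{c'(p)}-\frac{d_k^2}{d(p)}.\tag{6}$$

Let $\eta\to0$ along a sequence on which $k$ is constant. Then (6) holds at $\eta=0$. There $f(p)$ is a positive constant independent of $R$, while $c(p)$, $c'(p)$ and $d(p)$ have order $R$. Now let $R\to\infty$.

If $i\in W$, then $\alpha\to d_i/g_i>1/\rho$, so $\beta$ is bounded away from zero. The right side of (6) is $O(1/R)$, a contradiction.

If $i\in U$, then

$$\alpha-\frac1\rho=\frac{(\rho d-g)_S(p)}{\rho\,g_S(p)}$$

has exact order $1/R$, because its numerator is a positive constant. Since $z_k>0$, we have $k\in U$ for large $R$. Thus $z_k$ and $\beta$ have exact order $1/R$. Put $\theta=c_k/c_i=c'_k/c'_i=d_k/d_i$. The right side of (6) equals $\theta z_k/R+O(R^{-2})=O(R^{-2})$, again a contradiction. ∎

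Call a balance $\xi=(\lambda,\mu)$ *realizable at $p$* if it is the multiplier vector of some dataset at $p$. By (F2), sliceable balances are realizable at every $p$. Define the linear map

$$Z_S(\xi)=\sum_{[c]\subseteq S}\lambda_cc-\sum_{[d]\subseteq S}\mu_dd.$$

Realizability is a transportation problem with supplies $\lambda_cc(p)$ and demands $\mu_dd(p)$, whose totals agree. By the supply–demand theorem (Gale, 1957), it is feasible exactly when the demand of each family of truncation vectors is at most the supply of its admissible partners.

Different connected components of a family have no common partner, so connected families suffice. In an unbridged design, the partners of a connected family with cluster $S$ are exactly the reports supported in $S$. The largest such family consists of all truncation vectors supported in $S$. Hence, in an unbridged design,

$$\xi\text{ is realizable at }p\iff p^\top Z_S(\xi)\ge0\ \text{ for every cluster }S.\tag{7}$$

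**Lemma 5** *In a tame unbridged design, every balance that is realizable at some $p$ is sliceable.*

*Proof.* First, a crossing is never realizable. By (F3), none of its truncation vectors lies in the span of its report vectors. So some $v$ annihilates all its report vectors but not all its truncation vectors, and (F1) would give $v^\top Hv>0$.

Take a counterexample with $K$ minimal. Fix $p$, and choose $\xi$ of minimal support among balances that are realizable at $p$ and not sliceable. The sliceable balances form a polyhedral cone, so some linear functional is nonpositive on them and positive at $\xi$. It is also positive at some circuit $\zeta$ in a decomposition of $\xi$ into circuits. This $\zeta$ is a crossing.

Replace $\xi$ by the last realizable point on the segment from $\xi$ to $\zeta$. It has the same support and is still not sliceable. By (7), some cluster $S$ now satisfies

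$$p^\top Z_S(\xi)=0,\qquad p^\top Z_S(\zeta)<0.$$

Let $n$ realize $\xi$. By the equality, reports supported in $S$ are paired only with truncation vectors supported in $S$. Thus $n=n'+n''$, where every vector of $n'$ and no vector of $n''$ is supported in $S$. By the inequality, $\zeta$ uses vectors of both kinds, so both parts are nonzero. In particular $S\ne\Omega$.

The vector $z=\nabla\ell_{n''}(p)=-\nabla\ell_{n'}(p)$ is supported in $S$. If $z=0$, then $\xi$ is a sum of two realizable balances of smaller support, and is sliceable. So $z\ne0$. Since $z(p)=0$, we have $|S|\ge2$.

Contract $S$ to one category $*$. For each vector $x$ of the design not supported in $S$, put $\bar x=(x_S(p),x_{S^c})$. These vectors and the report $e_*$ form a smaller design satisfying Assumption 1. We check that it satisfies the hypotheses of the lemma.

*It is unbridged.* Let a connected family cover $[\bar c]$. Take the corresponding original vectors and, if any of their supports meets $S$, adjoin a connected family with cluster $S$. The result is connected and covers $[c]$. Some member therefore covers $[c]$, and it is not an adjoined member because $[c]\not\subseteq S$. Applied to a one-member family, this also shows that $(\bar c,\bar d)$ is admissible only if $(c,d)$ is.

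*It is tame.* Lift a contracted dataset by replacing $(\bar c,\bar d)$ with $(c,d)$, and $(e_*,\bar d)$ with $(e_k,d)$ for some $k\in[d]\cap S$. The lifted log-likelihood at $(tp_S,r)$ equals the contracted one at $(t,r)$, up to a constant. At the lift of a stationary point the gradient is supported in $S$, so Lemma 2 applies.

The contraction of $n''$ has unchanged multipliers at $(1,p_{S^c})$. It is stationary there, since $z$ is supported in $S$ and $z(p)=0$. By minimality of $K$, its balance is a sum of slices $\sum_c\lambda_c^d\bar c=\mu_d\bar d$, none of which uses $e_*$. Each vector $z^d=\sum_c\lambda^d_cc-\mu_dd$ is supported in $S$ and has $z^d(p)=0$. By Lemma 3 it cannot have both signs, so it is zero. Then $z=\sum_dz^d=0$, a contradiction. ∎

**Lemma 6** *A tame prime design has no crossing.*

*Proof.* Let $V$ be the space of real solutions of (4). Let $\mathcal B\subset V$ be the cone of balances and $\mathcal S$ the cone of sliceable balances. The $\mu_d$ and the $\lambda_c$ for reports other than $e_1,\dots,e_K$ are coordinates on $V$. If all of them are positive and the latter are small enough, the solution is a sliceable balance. So $\mathcal S$ has full dimension in $V$. Lemmas 4 and 5 and (7) give, for every $p>0$,

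$$\mathcal S=\{\xi\in\mathcal B:\ p^\top Z_S(\xi)\ge0\text{ for every cluster }S\}.\tag{8}$$

Suppose $\mathcal S\ne\mathcal B$. Then some facet $\Phi$ of $\mathcal S$ is not defined by any inequality $\lambda_c\ge0$ or $\mu_d\ge0$. By (8), for each $p>0$ there is a cluster $S$ such that $p^\top Z_S$ vanishes on $\Phi$ but not on $V$.

For fixed $S$, the vectors $p$ with $p^\top Z_S=0$ on $\Phi$ form a subspace. Finitely many proper subspaces cannot cover the positive orthant. Hence some $Z_S$ vanishes on $\Phi$ but not on $V$, and its range on $V$ is a line.

Let $x$ be a vector of the design not supported in $S$. If it is a unit vector, $x_S=0$. Otherwise $Z_S$ sends the relation $x=\sum_kx_ke_k$ to $\pm x_S$. So all these restrictions lie on one line. Moreover $S\ne\Omega$ because $Z_\Omega=0$ on $V$, and $|S|\ge2$ because the design is reduced. Thus $S$ is a split, a contradiction. Therefore $\mathcal S=\mathcal B$, and (F3) finishes the proof. ∎

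## D. Proofs of Theorem 2 and Its Corollaries

**Lemma 7** *If a design is not tame, some regular integer dataset has a non-global local maximum with negative definite Hessian on the simplex. Also, some regular real dataset has two MLEs.*

*Proof.* For each $d$, choose $\lambda^d\in P_d$ positive on all its admissible partners. For $p>0$, let $n^0(p)$ have counts $\lambda^d_cc(p)$. By Theorem 1, $p$ is its unique MLE. By (F1), its Hessian form is minus the sum over $d$ of $d(p)$ times the variance of $c(v)/c(p)$ under the probabilities $\lambda^d_cc(p)/d(p)$. By connectivity, this is negative unless $v\propto p$.

Take a dataset with a stationary point $p$ and a direction of positive curvature there. Add the least multiple of $n^0(p)$ that makes the Hessian $H$ negative semidefinite. The resulting dataset $n$ is positive on all admissible pairs, and $Hp=Hv=0$ for some $v$ not proportional to $p$. Adding a multiple of $p$ to $v$, arrange that $\max_kv_k/p_k=1$. This maximum is attained on a proper subset $B$.

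Let $x$ range over both lists, with $b_x=n_x$ for reports and $b_x=-n_x$ for truncation vectors. Put

$$\phi_x=\frac{x(v)}{x(p)},\qquad p^s=p+sv,\qquad\ell^s(r)=\sum_xb_x(1+s\phi_x)^2\log x(r).$$

Since $x(p^s)=(1+s\phi_x)\,x(p)$, the Hessian of $\ell^s$ at $p^s$ is again $H$. Its gradient there is $-Hp^s=0$, and its coefficients sum to $-(p^s)^\top Hp^s=0$.

The bipartite graph of admissible pairs is connected and $n$ is positive. So all nearby margins with equal totals come from positive datasets. Hence, for small $s$, $\ell^s$ is the log-likelihood of a positive dataset $n^s$. Its third derivative at $p^s$ along $v$ is

$$2\sum_x\frac{b_x\phi_x^3}{1+s\phi_x}.$$

We have $\phi_x=1$ exactly when $[x]\subseteq B$. The residue of this rational function at $s=-1$ is therefore $2\sum_{[x]\subseteq B}b_x$, which is positive by (3). So the third derivative is nonzero for some small $s$. The first two derivatives along $v$ vanish, so $q=p^s$ is not a local maximum of $\ell^s$. Normalize $q$ to lie in the simplex.

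Let $\ell_t$ be the log-likelihood of $n^s+t\,n^0(q)$. For every $t>0$, $q$ is a nondegenerate local maximum of $\ell_t$. For a small $t_0>0$ it is not global. By the implicit function theorem and continuity, nearby rational datasets also have a nondegenerate non-global local maximum. Clearing denominators proves the first claim.

Choose an open neighborhood $O$ of $q$ on which $q$ maximizes $\ell_{t_0}$. Then $q$ maximizes $\ell_t$ on $O$ for all $t\ge t_0$. By (F4), the maximum in

$$\Gamma(t)=\max_{r\notin O}\ell_t(r)-\ell_t(q)$$

is attained. The function $\Gamma$ is finite and convex on $(0,\infty)$, hence continuous. It is positive at $t_0$. It tends to $-\infty$ because $q$ is the unique MLE for $n^0(q)$. At a zero of $\Gamma$ beyond $t_0$ there are two MLEs. ∎

*Proof of Theorem 2.* By (F3) and Lemma 1(i), (e) implies (d). By Theorem 1 and (F4), (d) implies (a) and (c). Clearly (c) implies (b). By Lemma 7, each of (a) and (b) implies tameness. By Lemmas 1(ii) and 6, tameness implies (e). ∎

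*Proof of Corollary 1.* The update is continuous, fixes stationary points, and strictly increases the likelihood elsewhere. All its limit points in the open simplex are therefore stationary (Zhang & Yin, 2019, Theorem 2 and Lemma 1). In a unimodal design, the iterates stay in a compact set by (F4), and there is only one stationary point. So they converge to it.

Otherwise take the local maximum $q$ from Lemma 7. Choose a closed ball around $q$ in which it is the only stationary point and the only maximizer. For small $\delta>0$, the points of the ball with $\ell_n>\ell_n(q)-\delta$ are so close to $q$ that the update keeps them in the ball. They form an invariant neighborhood of $q$, from which the iterates converge to $q$. ∎

*Proof of Corollary 2.* (i) If $C$ has no anchor, the truncation sets not containing $C$ cover it. Give multiplier one to each of them and to $C$, and complete (4) with unit reports. No slice on these truncation sets can use $C$. The balance is not sliceable, so there is a crossing.

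(ii) Given a balance, let each truncation set $A$ have capacity $\mu_A$ at each of its elements. Process the reported sets by decreasing size, and distribute $\lambda_C$ among the sets $A\supseteq C$. An amount assigned to $A$ uses that much capacity at every element of $C$.

Every earlier set meeting $C$ contains $C$, so the unused capacity of each such $A$ is constant on $C$. By (4) at an anchor of $C$, these unused capacities total at least $\lambda_C$. The distribution is therefore always possible. At the end, (4) shows that all capacity is used, so the amounts assigned to each $A$ form a slice. ∎

## E. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\hat p$ be an MLE. Let $B$ index its $j$ smallest coordinates, where $1\le j<K$, and put $G=\min_{B^c}\hat p_k/\max_B\hat p_k$. Stationarity gives

$$0=\sum_{c,d}n_{cd}\left(\frac{c_B(\hat p)}{c(\hat p)}-\frac{d_B(\hat p)}{d(\hat p)}\right)\ge1-\frac{NK\kappa^2}{G}.$$

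Here pairs with $[d]\subseteq B$ contribute zero, and regularity supplies the term $1$. So consecutive ordered coordinates of $\hat p$ have ratio at most $NK\kappa^2$, and $|\log c(\hat p)|\le M$ for all $c$. The maximum in Step 1 is thus at least $\ell_n(\hat p)$.

The function $\Psi_n$ is concave and $2N$-Lipschitz in the maximum norm. It can be evaluated to any precision by linear programming. The ellipsoid method maximizes such a function over a box to within $\epsilon$ in polynomial time (Grötschel et al., 1988, Section 4.3). Since $M$ is polynomial in the input length, rounding $e^y$ gives a suitable $x$ of polynomial length. Step 2 is a linear program.

Let $r$ be feasible. The constraints for unit reports show that $r$ is positive on all of $[d]$ if it is positive somewhere on $[d]$. By connectivity, $r>0$. Taking logarithms of the constraints and summing gives $\ell_n(r)\ge\Psi_n(\log x)\ge\ell_n(\hat p)-\epsilon$.

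Finally let the design be unimodal, and consider

$$F(p)=\min_{(c,d)\text{ admissible}}\log\frac{h_d(x)\,c(p)}{x_c\,d(p)}.$$

By (F4), $F$ attains its maximum at some $p>0$. No direction increases all the active terms. By Gordan's alternative, a convex combination of their gradients vanishes. Its coefficients form a dataset $m$ that is stationary at $p$. Theorem 2(d) and Theorem 1 give $F(p)=\ell_m(p)-\Psi_m(\log x)\ge0$. So $p$ is feasible in Step 2. ∎

*Proof of Theorem 4.* To find a split, try every truncation vector $d$ and every ordered pair of distinct $i,k\in[d]$. Start from $T=\Omega\setminus\{k\}$. While there are $j\in T$ and a vector $x$ not supported in $T$ with $x_jd_i\ne x_id_j$, delete $j$ from $T$.

Every split containing $i$ but not $k$ remains inside $T$ throughout. The final $T$ is a split if $|T|\ge2$. By connectivity, every split contains $i$ but not $k$ for one of the choices tried. Up to scaling, the vectors of a factor are unit vectors or subvectors of original vectors. Prime factors can therefore be computed in polynomial time. The support of a crossing in one of them can be verified by linear algebra, so unimodality is in coNP.

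For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and positive target $b$. Use the categories $0,\dots,m$. The reports are the unit vectors and $c_i=e_i+a_ie_0$ for $1\le i\le m$. The truncation vectors are

$$d_\pm=e_1+\dots+e_m+(b\pm\tfrac12)e_0.$$

This design is reduced. It has no split $T$: if $0\in T$, the restrictions of $d_\pm$ are independent, and if $0\notin T$, the restrictions of two of the $c_i$ are independent.

Normalize balances by $\mu_++\mu_-=1$, and put $t=(\mu_+-\mu_-)/2$. Eliminating the multipliers of the unit reports leaves the polytope

$$\Big\{(\lambda,t)\in[0,1]^m\times[-\tfrac12,\tfrac12]:\ \sum_ia_i\lambda_i\le b+t\Big\}.$$

Crossings are its vertices with $|t|<1/2$. These are exactly the points with $\lambda\in\{0,1\}^m$ and $\sum_ia_i\lambda_i=b+t$, where integrality forces $t=0$. By Theorem 2, the design fails to be unimodal exactly when some subset of the $a_i$ sums to $b$. ∎
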